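# Bike Sharing Systems: Tight Guarantees for Collecting Unusable Bicycles without a Demand Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Unusable bicycles block lockers until a truck collects them, and trucks reach only some of the stations each night. We study how to choose these stations over many days. Demand is exogenous but otherwise arbitrary, each returned bicycle is unusable independently with probability $\phi$, no bicycle is unusable initially, and usable bicycles are not repositioned. We prove that collecting as many unusable bicycles as possible each night provides at least half the expected service of any policy that knows all future demand, up to an additive term independent of the horizon. This holds under general routing and capacity constraints. If users roam between stations, one third is guaranteed. Without roaming or binding truck capacities, the ratio improves to $1/(1+\beta+\phi/(1-\phi))$ against policies that let a fraction $\beta$ of a station's lockers become blocked between visits, with an explicit deduction for any excess. The ratio one half is optimal, and the improved ratio is optimal up to terms of order $\phi$. These impossibility results are unconditional if the available routes vary by night. For a fixed list of routes they hold for polynomial-time policies unless NP ⊆ BPP. In contrast, prioritizing stations by the forecast reduction in user dissatisfaction over a fixed period can be worse by a factor of order $C/\ln C$, where $C$ is the station capacity.

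## 1. Introduction

In a bike sharing system with fixed stations, a bicycle that is returned unusable occupies a locker until it is removed. Each such bicycle reduces the ability of the station to serve both returners and renters. The operator must therefore decide, night after night, where to send a limited number of trucks.

The service level of a station is commonly measured by the User Dissatisfaction Function of Raviv and Kolka (2013), the expected penalty for shortages of bicycles and lockers. Kaspi et al. (2017) extended it to a function of the usable and unusable inventories, the EUDF. They studied its discrete convexity when no further unusable bicycles are returned, and proposed it as an aid for prioritizing collection. Freund et al. (2022) used related convexity properties to allocate lockers. Static models that combine collection with repositioning were studied by Wang and Szeto (2018) and Hu et al. (2025), among others. These models plan a single operation.

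Repeated decisions are harder. A visit affects service for many days, and it also affects how many unusable bicycles arrive later. For general machines with known Markovian deterioration and a limited number of repairers, Guha et al. (2010) give a factor-two approximation. For a repairer who travels on a network, Tian and Shone (2026) develop a rollout method. We are not aware of a constant-factor guarantee for the repeated collection of unusable bicycles under routing constraints, even when the demand distribution is known.

We show that such a guarantee requires no information about demand. The reason is a conservation law. Failures are proportional to use, so long-run service is proportional to the number of unusable bicycles collected. This suggests the *count rule*: each night, choose the feasible plan that collects the most unusable bicycles. In the model of Section 2, and up to an additive term independent of the horizon, we prove the following.

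- The count rule provides at least half the service of every policy that knows the demand in advance. With $k$ times the resources, it provides a fraction $k/(k+1)$. If users roam, it provides $k/(2k+1)$ (Theorem 1).
- Without roaming or binding truck capacities, the fraction is $k/(k+\beta+\phi/(1-\phi))$. Here the competing policy is credited for at most $\beta C$ failures between consecutive visits to a station of capacity $C$ (Theorem 2).
- For $\beta=1-(1-\phi)^s$, $s=1,2,\dots$, no randomized policy without advance knowledge of demand guarantees more than $k/(k+\beta)$, even if it knows the demand distribution. For a fixed list of routes, this statement concerns polynomial-time policies and assumes NP ⊄ BPP (Theorem 3).

The factor one half is familiar from greedy algorithms for submodular maximization (Fisher et al. 1978), packet buffering (Azar and Richter 2005) and reusable resources (Gong et al. 2022). The form $1/(1+\beta)$ recalls the curvature bound of Conforti and Cornuéjols (1984). We borrow the idea of charging the competitor's gain to the greedy choice. However, service is not submodular in the visits, and the arrivals of unusable bicycles depend on the policy. We handle this with a potential function and a coupling of individual lockers. Like the coupling of Gong et al., ours lets two systems use the same random variable at different times. Our hardness proof follows Kapralov et al. (2013) in combining the coverage instances of Feige (1998) with uncertainty about the future. Its nested groups are in the spirit of Bienkowski (2014).

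Section 2 defines the problem and Section 3 proves the guarantees. Section 4 establishes their optimality. Section 5 examines prioritization by the EUDF, and Section 6 concludes.

## 2. The collection problem

We use the station dynamics of Kaspi et al. (2017), including returns of unusable bicycles. The main notation is listed in Appendix A1.

There are $n$ stations. Station $i$ has $C_i$ lockers, $I_i$ usable bicycles and $B_i$ unusable bicycles. Let $L=\sum_i C_i$. A locker is *blocked* if it holds an unusable bicycle, and *working* otherwise. Initially $B_i=0$ and $I_i$ is arbitrary. There are $T$ days, night $t$ precedes day $t$, and inventories carry over between days. For a nonnegative vector $x$ we write $|x|=\sum_i x_i$.

A *demand realization* lists, for each day, a finite sequence of renters and returners and their stations. It is drawn from an arbitrary distribution with a finite expected number of users, and it does not depend on the operator's actions. A renter is served if $I_i>0$, and otherwise a penalty $p>0$ is incurred. A returner is served if $I_i+B_i<C_i$, and otherwise a penalty $h>0$ is incurred.

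In the variant with *roaming*, the realization gives each user an ordered list of stations. The user is served immediately at the first station that can serve her, and is penalized only if there is none. Users do not roam unless we say so.

The following assumption holds throughout. It is the failure mechanism of the Markov chain model of Kaspi et al. (2017).

**Assumption 1:** Each accepted bicycle is unusable with probability $\phi\in(0,1)$, independently of the demand realization and of all earlier events.

We call the condition of a returned bicycle its *mark*.

For each night $t$ there is a given finite nonempty set $\mathcal P_t\subset\mathbb Z_+^n$ of *plans*. Plan $x$ removes $x_i$ unusable bicycles from station $i$, and it can be executed if $x\le B$. We require only that $x\in\mathcal P_t$ and $0\le x'\le x$ imply $x'\in\mathcal P_t$ for integer $x'$. A plan may represent the work of a whole fleet, subject to route lengths, handling times and truck capacities.

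For a policy, let $r$ be the number of renters served, $a$ the number of returners served, and $u$ the number of usable bicycles accepted. Let $K$ be the total number of unusable bicycles collected. The *service* is
$$S=E[pr+ha],$$
and the *dissatisfaction* $F$ is the expected total penalty. The sum $S+F$ is the same for all policies.

A *benchmark* is any policy that executes one plan per night. It may know the whole demand realization from the start. It learns the mark of a bicycle when that bicycle is accepted. Its quantities carry an asterisk, so $F-F^*=S^*-S$.

**Definition 1:** A policy has *strength* $\rho>0$ if on every night $t$ it collects at least
$$\rho\,\max_{x\in\mathcal P_t}\sum_i\min(x_i,B_i)$$
bicycles, where $B$ is the unusable inventory that it leaves behind on that night.

**Definition 2:** The *count rule with $k$ plans* repeats the following step $k$ times each night: execute a plan $x\in\mathcal P_t$ with $x\le B$ that maximizes $|x|$.

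This rule has strength $k$, since any plan that is executable at the end of the night was available in each step. If each step attains only a fraction $\alpha$ of the maximum, the strength is $k\alpha$. For example, for one uncapacitated tour of bounded length in a symmetric metric, any fixed $\alpha<1/2$ is attainable in polynomial time (Chekuri et al. 2012).

## 3. Analysis of the count rule

We first relate service to collection, and then give two comparisons with the benchmark. In this section we condition on the demand realization and on any internal randomization of the policies. The results then follow by averaging.

### 3.1. A conservation law

Let
$$v=\frac{h+(1-\phi)p}{\phi}.$$
Superscripts $0$ and $T$ denote initial and final inventories.

**Lemma 1:** Every policy satisfies, with or without roaming,
$$S=v\,E\big[K+|B^T|\big]+p\,E\big[|I^0|-|I^T|\big].$$
In particular, $vE[K]\le v\phi E[a]\le S+pL$.

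**Proof:** Whether a returner is served does not depend on her mark. Hence $E[u]=(1-\phi)E[a]$ and $E[a-u]=\phi E[a]$. Counting bicycles gives $a-u=K+|B^T|$ and $r=|I^0|+u-|I^T|$. Substituting in the definition of $S$ proves the identity. The inequalities follow from $K\le a-u$ and $|I^T|\le L$. ∎

Kaspi et al. (2017) estimate $\phi\approx0.004$ for New York. With $p=h=1$, one collected bicycle then corresponds to $v=499$ served users.

Lemma 1 does not by itself justify a greedy choice, because tonight's collection changes what can be collected later. Visits can even be complements. Consider a station with two blocked lockers, no renters, and one returner on each of three days. Given a visit on night 2 alone, a visit on night 3 gains nothing. Given visits on nights 1 and 2, it gains $h\phi(1-\phi)$.

### 3.2. General plans

We run a policy and the benchmark side by side, giving each returner the same mark in both systems. Let $M$ be the number of returners who are served in both systems but at different stations. Without roaming, $M=0$.

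**Lemma 2:** If the policy has strength $\rho$, then $F-F^*\le v\,E[K/\rho+\phi M]$.

**Proof:** Define
$$\Psi=\sum_i\left(\frac{(B_i-B_i^*)^+}{\phi}+\frac{(I_i-I_i^*)^+}{1-\phi}\right).$$
Initially $\Psi=0$. We follow the change in $a^*-a+\Psi$ through each type of event.

*Renters.* If neither system serves the renter, or both do so at the same station, $\Psi$ is unchanged. Otherwise, let $i$ be the first station on her list at which one of the systems serves her.

If that system is the benchmark, then $I_i=0<I_i^*$, so the usable-inventory term of station $i$ remains zero. A rental elsewhere under the policy cannot increase $\Psi$.

If that system is the policy, then $I_i^*=0<I_i$, so the term falls by $1/(1-\phi)$. A rental elsewhere under the benchmark adds at most the same amount. Thus renters never increase $\Psi$.

*Returners.* If only the policy accepts the bicycle at station $i$, the expected increase in the terms of that station is
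$$\mathbf 1[B_i\ge B_i^*]+\mathbf 1[I_i\ge I_i^*].\tag{1}$$
If the benchmark's station $i$ is full, then $I_i+B_i<I_i^*+B_i^*$, so (1) is at most one.

If only the benchmark accepts the bicycle at station $i$, the expected decrease in those terms is
$$\mathbf 1[B_i>B_i^*]+\mathbf 1[I_i>I_i^*].\tag{2}$$
If the policy's station $i$ is full, then $I_i+B_i>I_i^*+B_i^*$, so (2) is at least one.

A system passes over a station on the returner's list only if that station is full. This gives the bounds in Table 1.

**Table 1:** Effect of one returner

| Served by | Change in $a^*-a$ | Upper bound on the expected change in $\Psi$ |
|---|---|---|
| Neither, or both at the same station | $0$ | $0$ |
| The policy only | $-1$ | $1$ |
| The benchmark only | $1$ | $-1$ |
| Both, the policy earlier on her list | $0$ | $1+0$ |
| Both, the benchmark earlier on her list | $0$ | $-1+2$ |

The total is at most zero in the first three rows. It is at most one in the last two, which are the cases counted by $M$.

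*Nights.* Let the policy collect first. This does not increase $\Psi$. The benchmark's plan $x^*$ then increases $(B_i-B_i^*)^+$ by at most $\min(x_i^*,B_i)$. By Definition 1, the total increase in $\Psi$ over all nights is at most $K/(\rho\phi)$.

Summing over all events,
$$E[a^*-a+\Psi^T]\le E\left[M+\frac{K}{\rho\phi}\right].\tag{3}$$
The left side is at least $E[a^*-a]$. Moreover,
$$E[r^*-r]=(1-\phi)E[a^*-a]+E\big[|I^T|-|I^{*T}|\big]\le(1-\phi)E[a^*-a+\Psi^T].$$
Therefore $S^*-S$ is at most $h+(1-\phi)p=v\phi$ times the right side of (3). ∎

**Theorem 1:** Under Assumption 1, for every demand distribution, every policy of strength $\rho$ and every benchmark,
$$S+pL\ \ge\ \frac{\rho}{\rho+1}\,S^*.$$
With roaming, the same holds with the factor $\rho/(2\rho+1)$.

**Proof:** Without roaming, Lemmas 1 and 2 give $S^*-S\le(S+pL)/\rho$. With roaming, $M\le a$, so Lemma 1 bounds the additional term $v\phi E[M]$ by $S+pL$. ∎

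**Remark:** Suppose the benchmark may also move usable bicycles between stations. Each move increases $\Psi$ by at most $1/(1-\phi)$ and preserves $|I^*|$. The bound of Lemma 2 therefore grows by at most $p+h/(1-\phi)$ per expected move, which is a fraction $\phi/(1-\phi)$ of $v$.

### 3.3. Well-maintained systems

Lemma 2 allows every extra working locker of the benchmark to remain in use until it is blocked. If few lockers become blocked between visits, this is too pessimistic. We now show that extra lockers yield little more than their proportional share of the service.

**Assumption 2:** Users do not roam, and truck capacity is not binding. That is, each night has a list of *routes*, which are sets of stations, and $\mathcal P_t$ consists of all nonnegative integer vectors $x\le(C_1,\dots,C_n)$ whose support lies in a route.

The benchmark thus runs one route per night and *visits* the stations on it. A *cycle* of a station begins on night 1 and on every night on which the benchmark visits it. It ends when the next cycle begins, or at the horizon. For a cycle $c$, let:

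- $C_c$ be the capacity of the station;
- $b_c$ be the number of unusable bicycles accepted there during the cycle under the benchmark;
- $B_c$ be the number of unusable bicycles that the *policy* leaves there on the first night of the cycle.

**Lemma 3:** Under Assumptions 1 and 2, any policy and any benchmark can be coupled so that
$$F-F^*\ \le\ v\,E\sum_c B_c\left(\frac{b_c}{C_c}+\frac{\phi}{1-\phi}\right).$$

**Proof:** The choice of locker within a station does not affect inventories, so we may make this choice as we please.

*Step 1: The benchmark.* For each station $i$, night $t$ and locker $\ell$, draw a sequence of marks $\xi(i,t,\ell,m)$, $m\ge1$. For each $(i,t)$, draw a uniformly random ordering $\pi(i,t)$ of the lockers. Also draw a sequence of spare marks. All draws are independent.

The benchmark always uses the lowest-numbered suitable locker. In a cycle of station $i$ that begins on night $t$, the $m$-th bicycle returned to locker $\ell$ receives the mark $\xi(i,t,\ell,m)$. The benchmark then has the correct distribution, and its entire trajectory is a function of $\xi$ alone.

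*Step 2: Pairing lockers.* Consider the start of such a cycle, after both systems have collected. Let $N=C_c-B_c$ and $N^*$ be their numbers of working lockers. Color *red* the first $(N^*-N)^+$ working lockers of the benchmark in the ordering $\pi(i,t)$. Color its other working lockers *blue*. There are at most $B_c$ red lockers and at most $N$ blue ones.

Pair each blue locker with a distinct working locker of the policy, called its *partner*. As far as possible, pair occupied with occupied and vacant with vacant. Let $I$ be the policy's usable inventory at the station and $J$ the number of occupied blue lockers. Then:

- exactly $(J-I)^+$ occupied blue lockers have vacant partners;
- at most $(I-J)^+$ vacant blue lockers have occupied partners.

The second claim holds because there are at most $N-J$ vacant blue lockers and exactly $N-I$ vacant lockers of the policy.

Give each blue locker a counter, initially $0$ if it is occupied and $1$ if it is vacant. Its partner starts with the same value if their states agree, and with that value plus one otherwise. Each rental or return at a locker increases its counter by one. A working locker is therefore occupied at even values and vacant at odd values. The $m$-th return to a blue locker moves its counter from $2m-1$ to $2m$.

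A pair is *active* until one of its lockers is blocked or the cycle ends. The partner's counter is frozen when the pair ceases to be active.

*Step 3: The policy.* Suppose the benchmark serves a user at the blue locker of an active pair with equal counters. The policy then serves her at the partner, which is in the same state. In all other cases it uses its lowest-numbered suitable locker, if there is one.

In an active pair, a return that moves the partner of $\ell$ from $2m-1$ to $2m$ receives the mark $\xi(i,t,\ell,m)$. All other returns under the policy receive new spare marks.

By construction, the partner's counter in an active pair is never below the blue counter. Reveal each mark and ordering when either system first needs it. When a partner needs $\xi(i,t,\ell,m)$, the blue counter before the current user is at most $2m-1$, so that mark has not been revealed earlier. Thus each mark used by the policy is independent of the history revealed before that user, and the policy also has the correct distribution.

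*Step 4: Counting within a cycle.* At the end of the cycle, each blue counter is still at most its partner's counter. This is clear if the pair stays active, or if the blue locker is blocked no later than its partner. If the partner is blocked first, at value $2m$, then the blue locker cannot pass $2m$. It receives the same mark on reaching that value, and it is not cleared during the cycle.

Consequently, every transition of a blue counter is also made by its partner, with the same mark if it is a return. The only exception is the first transition in a pair whose initial states differ.

In this step, let $u$ and $r$ count usable returns and rentals at this station during this cycle only. The two counts in Step 2 give
$$u^{\rm blue}-u\le(I-J)^+,\qquad r^{\rm blue}-r\le(J-I)^+.$$
Let primes denote values at the end of the cycle. Since $I'=I+u-r$ and $J'=J+u^{\rm blue}-r^{\rm blue}$, the second inequality yields
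$$u^{\rm blue}-u+I'-J'=r^{\rm blue}-r+I-J\le(I-J)^+.$$
Together with the first inequality, this gives
$$u^{\rm blue}-u+(I'-J')^+\le(I-J)^+.$$
Now $J'\le I^{*\prime}$, $J\ge I^*-B_c$ and $u^*=u^{\rm blue}+u^{\rm red}$. Hence
$$u^*-u+(I'-I^{*\prime})^+-(I-I^*)^+\le B_c+u^{\rm red}.\tag{4}$$

*Step 5: The red lockers.* Let $b_c^{\rm red}$ be the number of red lockers blocked in cycle $c$. The policy never uses the marks of a red locker, so each is unrevealed when the benchmark needs it. Therefore
$$E\sum_c u_c^{\rm red}=\frac{1-\phi}{\phi}\,E\sum_c b_c^{\rm red}.$$

Fix $(i,t)$, and condition on $\xi$, the spare marks, and all orderings of nights before $t$. These determine whether a cycle $c$ begins at $(i,t)$. They also determine $B_c$, the benchmark's $N^*$ working lockers, and the $b_c$ of them that will be blocked in the cycle. The ordering $\pi(i,t)$ is still uniform. The conditional expectation of $b_c^{\rm red}$ is thus zero if $N^*=0$, and otherwise
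$$b_c\,\frac{(N^*-N)^+}{N^*}\le b_c\left(1-\frac N{C_c}\right)=\frac{b_cB_c}{C_c}.$$

*Step 6: Summation.* Collection does not change usable inventories, so (4) telescopes over the cycles of each station. Returning to totals over the whole system,
$$E\Big[u^*-u+\sum_i(I_i^T-I_i^{*T})^+\Big]\le\Lambda,\qquad\text{where }\ \Lambda=E\sum_cB_c\left(1+\frac{1-\phi}{\phi}\cdot\frac{b_c}{C_c}\right).$$
The identities in the proof of Lemma 1 now give $E[r^*-r]\le\Lambda$ and $E[a^*-a]\le\Lambda/(1-\phi)$. Thus $S^*-S\le v\phi\Lambda/(1-\phi)$, as claimed. ∎

For $0\le\beta\le1$, define the *excess* of the benchmark by
$$X_\beta=E\sum_c(b_c-\beta C_c)^+.$$
It is the expected number of lockers that become blocked, between visits, beyond a fraction $\beta$ of the station. We can now state the main guarantee.

**Theorem 2:** Under Assumptions 1 and 2, for every demand distribution, every policy of strength $\rho$, every benchmark and every $\beta\in[0,1]$,
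$$S+pL\ \ge\ \frac{\rho}{\rho+\beta+\phi/(1-\phi)}\,\big(S^*-vX_\beta\big).$$

**Proof:** Put $\gamma=\beta+\phi/(1-\phi)$. Since $B_c\le C_c$,
$$B_cb_c/C_c\le\beta B_c+(b_c-\beta C_c)^+.$$
Cycles that begin on night 1 have $B_c=0$. Those that begin on any later night belong to stations on one route. Definition 1 therefore gives $\sum_cB_c\le K/\rho$. By Lemmas 3 and 1,
$$S^*-S\le v\gamma E[K]/\rho+vX_\beta\le(\gamma/\rho)(S+pL)+vX_\beta.$$
Rearranging proves the theorem. ∎

The count rule uses neither $\beta$ nor $\phi$, so the bound holds for all $\beta$ at once. For $\phi=0.004$ and $\beta=0.1$, the factor exceeds $0.90$ with one route and $0.95$ with two.

## 4. Optimality of the guarantees

In this section $\phi$ is rational, Assumption 2 holds, and $\beta=1-(1-\phi)^s$ for an integer $s\ge1$. These values of $\beta$ start at $\phi$, are less than $\phi$ apart, and tend to one.

All stations have capacity $C$ and start empty. Their only demand consists of *surges*. A surge takes place within one day and consists of $s$ repetitions of $C$ returners followed by $C$ renters. In each repetition, every working locker accepts one bicycle, and all usable bicycles are then rented. A surge therefore blocks each working locker independently with probability $\beta$. By Lemma 1, service equals $v$ times the expected number of unusable bicycles accepted.

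The *age* of a surge is the number of earlier surges at its station since the policy last visited that station, or since the start if it has not.

**Lemma 4:** Suppose a station has at most $D$ surges. Under any policy, the expected number of unusable bicycles it accepts is at most
$$\beta C\,E\sum_{\rm surges}(1-\beta)^{\rm age}+D^2\sqrt C.$$

**Proof:** For each locker and each $j\le D$, draw in advance whether the $j$-th surge would block it if it were working. Let $Z_{j,d}$ count the lockers for which the answer is yes for surge $j$ and no for the preceding $d$ surges. If surge $j$ has age $d$, it blocks at most $Z_{j,d}$ lockers.

The variable $Z_{j,d}$ is binomial with mean $C\beta(1-\beta)^d$ and standard deviation at most $\sqrt C$. Summing its absolute deviation from the mean over the at most $D^2$ pairs $(j,d)$ bounds the error, however the ages depend on the marks. ∎

Call a policy *non-anticipating* if it does not observe future demand. It may be randomized, and it may know the demand distribution.

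**Theorem 3:** Fix $p$, $h$, $\phi$ and $\beta$ as above, an integer $k\ge1$, and constants $\varepsilon>0$ and $\kappa\ge0$. Consider the guarantee
$$S+\kappa L\ \ge\ \left(\frac{k}{k+\beta}+\varepsilon\right)\big(S^*-vX_\beta\big)\quad\text{for every benchmark}.\tag{5}$$

(a) There is a system with night-dependent route lists, and a demand distribution, for which every non-anticipating policy with $k$ routes per night violates (5).

(b) Unless NP ⊆ BPP, no polynomial-time non-anticipating policy with $k$ routes per night satisfies (5) on all instances whose route list is given explicitly and is the same every night.

Since $X_\beta\ge0$, letting $s\to\infty$ shows that the factor $k/(k+1)$ in Theorem 1 is optimal in both senses.

**Proof:** Both parts use a small $\delta$, with $1/\delta$ an integer greater than $k$, and a large integer $D$. Each station has at most $D$ surges, and $\delta D$ in expectation. Put $W=v\beta\delta DL$.

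A benchmark that clears each station before each of its surges has $S^*=W$. Each surge then contributes at most $\sqrt C$ to $X_\beta$, so
$$S^*-vX_\beta\ge\left(1-\frac1{\beta\sqrt C}\right)W.\tag{6}$$
For any policy, Lemma 4 gives
$$\frac SW\le A+\frac{D}{\beta\delta\sqrt C},\qquad\text{where }\ A=\frac1{n\delta D}\,E\sum_{\rm stations}\ \sum_{\rm surges}(1-\beta)^{\rm age}.\tag{7}$$
Also $\kappa L/W=\kappa/(v\beta\delta D)$. We choose $\delta$ first, then $D$, then $C$, so all these error terms can be made arbitrarily small.

For (a), label the stations by $\{1,\dots,1/\delta\}^D$ and let $T=D$. On night $t$ there are $1/\delta$ routes, one for each value of the $t$-th coordinate. On day $t$, one of these routes is chosen uniformly and independently, and all its stations have a surge. The benchmark clears that route on night $t$.

We may assume that the policy runs $k$ distinct routes each night, adding visits that collect nothing if necessary. For each station, let $d$ be the number of surges since its last visit. Let $y_t^-$ and $y_t$ be the averages of $(1-\beta)^d$ over all stations just before and just after night $t$.

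Before night $t$, the value of $d$ depends only on the first $t-1$ coordinates of the label. Every route of that night therefore has the same average. Since the surge is independent of the policy's choice,
$$y_t=k\delta+(1-k\delta)y_t^-,\qquad E[y_{t+1}^-]=(1-\beta\delta)E[y_t],\qquad A=\frac1D\sum_{t=1}^DE[y_t].$$
It follows that $A\to k/(k+\beta-k\beta\delta)$ as $D\to\infty$. For small $\delta$, inequalities (6) and (7) contradict (5).

The proof of (b) is given in Appendix A2. ∎

## 5. Prioritizing by the EUDF

Let $F_i(I,B)$ be the EUDF of station $i$ for a fixed period of $H\ge1$ days. This is its expected penalty over that period, starting from $(I,B)$ and with no visits. Suppose one station can be cleared per night. The *EUDF rule* clears a station that maximizes $F_i(I_i,B_i)-F_i(I_i,0)$. This is the best choice for a single operation. We show that repeating it can perform poorly, even with exact demand rates.

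**Proposition 1:** For every $C\ge2$ and every $H$, there is a system of stations of capacity $C$, with time-homogeneous Poisson demand, in which the long-run service of the EUDF rule is at most $(\ln C+2)/(C-1)$ times that of a cyclic schedule.

**Proof:** Take one *busy* station with return rate $\lambda=(\ln C)/\phi$ per day and rental rate $\mu$. With probability $1-1/C$, some returner brings an unusable bicycle during a given day. If the day starts with $B=0$, the first such returner is served whenever the preceding user is a renter. For large $\mu$, the station therefore accepts an unusable bicycle with probability at least $1-2/C$, whatever its initial usable inventory.

Next, $F_{\rm busy}(I,B)>F_{\rm busy}(I,0)$ whenever $B\ge1$. To see this, give both settings the same demand and marks. Having at least as many usable bicycles and at least as many vacant lockers is preserved by every user. Thus every shortage from $(I,0)$ also occurs from $(I,B)$. With positive probability the demand consists of exactly $C-I$ returners, and the difference is then strict. Let $\theta>0$ be the smallest of these finitely many differences.

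Add $m$ *quiet* stations, with rental and return rates so small that their EUDF is below $\theta$ in every state. The EUDF rule then clears the busy station whenever it holds an unusable bicycle. That station starts every day with $B=0$. After the first night, a quiet station is visited with probability at most $2/C$ per night. The rule thus collects at most $\lambda\phi+2=\ln C+2$ bicycles per night in expectation.

An unvisited quiet station eventually becomes fully blocked. For large $m$, visiting the quiet stations in cyclic order therefore collects at least $C-1$ bicycles per night in the long run. By Lemma 1, $|S-vE[K]|\le(v+p)L$ for every horizon, which proves the claim. ∎

In the same system, Theorem 1 guarantees the count rule at least half the long-run service of the cyclic schedule.

## 6. Conclusions

When failures are proportional to use, accurate counts of unusable bicycles suffice to plan their collection with a guarantee. Without roaming, the count rule attains the best possible worst-case ratio, and knowing the demand distribution does not improve that ratio. When truck capacity is not binding and $\phi$ is small, the rule is close in service to any policy that keeps the stations in good condition.

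The guarantees are multiplicative in service and additive in dissatisfaction. They do not bound the ratio $F/F^*$. They also rely on exogenous demand, so a lost rental does not cancel a later return. The impossibility results use general lists of routes, and better ratios may be possible for special route structures or for stationary demand. We do not know whether the factor one third for roaming is tight.

## References

Azar, Y., Richter, Y. (2005). Management of multi-queue switches in QoS networks. *Algorithmica* 43.

Bienkowski, M. (2014). An optimal lower bound for buffer management in multi-queue switches. *Algorithmica* 68. arXiv:1007.1535.

Chekuri, C., Korula, N., Pál, M. (2012). Improved algorithms for orienteering and related problems. *ACM Transactions on Algorithms* 8.

Conforti, M., Cornuéjols, G. (1984). Submodular set functions, matroids and the greedy algorithm. *Discrete Applied Mathematics* 7.

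Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM* 45.

Fisher, M.L., Nemhauser, G.L., Wolsey, L.A. (1978). An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8.

Freund, D., Henderson, S.G., Shmoys, D.B. (2022). Minimizing multimodular functions and allocating capacity in bike-sharing systems. *Operations Research* 70.

Gong, X.-Y., Goyal, V., Iyengar, G., Simchi-Levi, D., Udwani, R., Wang, S. (2022). Online assortment optimization with reusable resources. *Management Science* 68.

Guha, S., Munagala, K., Shi, P. (2010). Approximation algorithms for restless bandit problems. *Journal of the ACM* 58.

Hu, R., Szeto, W.Y., Ho, S.C. (2025). Repositioning in bike sharing systems with broken bikes considering on-site repairs. *Transportation Research Part E*.

Kapralov, M., Post, I., Vondrák, J. (2013). Online submodular welfare maximization: Greedy is optimal. *Proceedings of SODA*. arXiv:1204.1025.

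Kaspi, M., Raviv, T., Tzur, M. (2017). Bike-sharing systems: User dissatisfaction in the presence of unusable bicycles. *IISE Transactions* 49.

Raviv, T., Kolka, O. (2013). Optimal inventory management of a bike-sharing station. *IIE Transactions* 45.

Tian, D., Shone, R. (2026). Dynamic repair and maintenance of heterogeneous machines dispersed on a network: A rollout method for online reinforcement learning. arXiv:2602.19277.

Wang, Y., Szeto, W.Y. (2018). Static green repositioning in bike sharing systems with broken bikes. *Transportation Research Part D* 65.

## Appendix A1

**Table 2:** Main notation

| Symbol | Definition |
|---|---|
| $C_i,\ L$ | Capacity of station $i$; total number of lockers |
| $I_i,\ B_i$ | Usable and unusable inventories |
| $p,\ h$ | Penalties for bicycle and locker shortages |
| $\phi$ | Probability that an accepted bicycle is unusable |
| $\mathcal P_t$ | Feasible plans on night $t$ |
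| $r,\ a,\ u$ | Rentals, accepted returns, accepted usable returns |
| $K$ | Number of unusable bicycles collected |
| $S,\ F$ | Service and dissatisfaction |
| $\rho,\ k$ | Strength of a policy; number of plans per night |
| $v$ | $(h+(1-\phi)p)/\phi$ |
| $b_c$ | Unusable bicycles accepted by the benchmark in cycle $c$ |
| $B_c$ | Unusable bicycles left by the policy at the start of cycle $c$ |
| $X_\beta$ | Excess of the benchmark |

## Appendix A2 – Proof of Theorem 3(b)

We use the following result of Feige (1998), in the form stated by Kapralov et al. (2013, Section 2).

**Theorem 4:** For any fixed $c_0,\eta>0$, given a collection of subsets of a set $U$ and an integer $q$, it is NP-hard to distinguish between two cases:

- YES: some $q$ of the sets cover $U$.
- NO: any $\ell\le c_0q$ of the sets cover at most a fraction $1-(1-1/q)^\ell+\eta$ of $U$.

Instances with bounded $q$ can be solved by enumeration. Taking $q$ and $c_0$ large and renaming $\eta$, we may assume that in the NO case, for every $\ell\ge0$, any $\ell$ sets leave uncovered a fraction at least $\exp(-\ell/q)-\eta$.

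*The system.* Take $\delta^{-D}$ *districts*. Each is a copy of $U$ whose elements are stations. A route is a copy of one of the given sets within one district.

Assign the labels $\{1,\dots,1/\delta\}^D$ to the districts by a uniformly random bijection, hidden from the policy. For district $z$, let $\omega(z)\in\{0,1\}^D$ indicate which coordinates of its label equal 1. For a binary word $w$, let $G_w$ be the set of districts whose vector begins with $w$. The sizes of these sets are not random, and $|G_{w1}|=\delta|G_w|$.

There is one *phase* for each word $w$ of length less than $D$. It comes after the phases of all proper prefixes of $w$, in an order fixed below. Phase $w$ lasts $q|G_{w1}|$ nights and days. Its only demand is a surge, on its last day, at every station of every district in $G_{w1}$.

In the YES case, the benchmark can clear all these stations during the phase. Hence (6) holds. We now bound $A$ in the NO case.

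*A concave bound for one district.* The *current word* of a district is the longest prefix of its vector such that the phases of all proper prefixes of that word are complete. Let $e_j(z)$ be $1/q$ times the number of routes that the policy runs in district $z$ while its current word has length $j-1$.

A district has one surge for each $j$ with $\omega_j=1$. Between its surges with indices $i<j$, the policy runs $q(e_{i+1}+\dots+e_j)$ routes there. For a surge of age $d$,
$$(1-\beta)^d=1-\sum_{l=0}^{d-1}\beta(1-\beta)^l.$$
The terms of this sum correspond to the earlier surges since which the station has not been visited, and $l$ counts the surges in between. Define
$$g(e;\omega)=\sum_{j:\,\omega_j=1}\left[1-\sum_{i<j:\,\omega_i=1}\beta(1-\beta)^{\omega_{i+1}+\dots+\omega_{j-1}}\exp\big(-(e_{i+1}+\dots+e_j)\big)\right].$$
The weights in each inner sum total at most one. Averaging over the stations of each district and using the NO property gives
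$$A\le\frac{\delta^D}{\delta D}\,E\sum_zg\big(e(z);\omega(z)\big)+\eta.\tag{8}$$
The function $g$ is concave and non-decreasing in $e$.

*The order of the phases.* Let $\bar e=(k\delta,\dots,k\delta)$, and let $\omega$ have independent coordinates equal to 1 with probability $\delta$. For a word $w$ of length $j-1<D$, put
$$\sigma(w)=E\big[\partial_jg(\bar e;\omega)\ \big|\ \omega\text{ begins with }w\big]\ge0.$$
Put $\sigma(w)=0$ for words of length $D$. The next phase is always one with the largest $\sigma(w)$ among the remaining phases whose proper prefixes are complete. This order is deterministic and depends only on $\beta$, $k$, $\delta$ and $D$. During phase $w$, the current word $w'$ of every district satisfies $\sigma(w')\le\sigma(w)$.

*The policy cannot improve on $\bar e$.* On any night, the policy's information depends on the labels only through the current words. Given these words, the labels are uniformly assigned within each group. The remaining bits of any one district are therefore independent and equal to 1 with probability $\delta$.

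Phase $w$ allows $kq\delta|G_w|$ routes. Consequently,
$$\begin{aligned}
E\sum_z\sum_j\partial_jg(\bar e;\omega(z))\,e_j(z)
&=\frac1q\,E\sum_{\text{routes run}}\sigma(\text{current word of the route's district})\\
&\le\sum_wk\delta\,|G_w|\,\sigma(w)\\
&=E\sum_z\sum_j\partial_jg(\bar e;\omega(z))\,\bar e_j.
\end{aligned}$$
Bounding each $g(\,\cdot\,;\omega(z))$ by its tangent plane at $\bar e$, we obtain from (8)
$$A\le\frac{E[g(\bar e;\omega)]}{\delta D}+\eta.$$
Since $E[(1-\beta)^{\omega_i}]=1-\beta\delta$,
$$\frac{E[g(\bar e;\omega)]}{\delta D}=\frac1D\sum_{j=1}^D\left[1-\beta\delta\sum_{m=1}^{j-1}(1-\beta\delta)^{m-1}\exp(-k\delta m)\right].$$
As $D\to\infty$, this tends to
$$1-\frac{\beta\delta\exp(-k\delta)}{1-(1-\beta\delta)\exp(-k\delta)},$$
which tends to $k/(k+\beta)$ as $\delta\to0$.

*The reduction.* Choose $\eta$ and $\delta$ small, then $D$ large, then $C$ large. All four are constants independent of the coverage instance. In the NO case, (7) gives
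$$S\le\left(\frac{k}{k+\beta}+\frac\varepsilon3\right)W.$$
In the YES case, (6) shows that a policy satisfying (5) has
$$S\ge\left(\frac{k}{k+\beta}+\frac{2\varepsilon}3\right)W.$$
The system and its demand have polynomial size. Moreover, $S/v$ is the mean of a count that is at most $DL$, a constant multiple of $W/v$. A constant number of independent simulations of the policy therefore distinguishes the two cases with probability at least $2/3$. If the policy runs in polynomial time, then NP ⊆ BPP. ∎
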